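\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\mbm}{\mathbf{m}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{Uniqueness with a Phase-Uncertain Mask: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The uniqueness theorem of Fannjiang and Liao says that, with probability exponentially close to one, Fourier intensity data determine both an object and a roughly known random phase mask. Its proof rests on an irreducibility theorem of Bertini type.

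This paper gives a short, self-contained proof. Irreducibility is read off from one facet of the object support, and shifts and twin images are excluded by one estimate for random arcs on a circle. The argument covers real, non-negative and complex objects in every dimension $d\ge2$, with the original exponential rate and the original range of uncertainty. Three details of the published statements, including the prefactor of the probability bound, are shown to be false and are corrected.
\end{abstract}

\maketitle

\section{Introduction}

A diffraction pattern records the modulus of a Fourier transform and loses its phase. It cannot distinguish an object from its shifts or its twin image, and further solutions may appear when the $\bz$-transform of the object factors. Fannjiang \cite{F12} showed that a known random mask, combined with a constraint on the object, removes these ambiguities. Fannjiang and Liao \cite{FL13} extended this to masks whose phases are known only up to a sizable error. Their Theorem 1 treats real objects with one diffraction pattern, and their Theorem 2 treats complex objects with two.

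The hard part of their argument is the almost sure irreducibility of the $\bz$-transform of the masked object, whose support is an arbitrary non-collinear set. They quote it from \cite{F12}, where an appendix proves it by projective algebraic geometry, with the details written for two variables. Later accounts \cite{FC20,FS20} also rely on \cite{F12}. The shortest alternative we know is that of Yu \cite{Yu}, which invokes Bertini's irreducibility theorem. Another goes through the Bertini--Krull theorem \cite{BDN}.

We keep the outline of \cite{FL13} and simplify both of its steps. For irreducibility we use only unique factorization and field automorphisms. A polynomial is linear in each of its coefficients, so the factors of a generic polynomial are distinct and conjugate. Applying this remark twice, first to a facet of the support and then to the whole support, shows that there is only one factor. For the probability estimate, we note that each pixel confines the unknown global phase to an arc, and that arcs with a common point all contain the starting point of one of them. This handles shifts and twins, and real and complex objects, together.

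The devices themselves have precedents. The reduction to global ambiguities is due to Hayes \cite{Hayes}, and the use of disjoint pairs of pixels comes from \cite{F12,FL13}. Singling out a component by a simple factor of a section is the idea of Aubry, McGuire and Rodier \cite[Lemma 2.1]{AMR}. It is a relative of the classical fact that an irreducible variety with a smooth rational point is geometrically irreducible; see Koll\'ar \cite[Lemmas 21 and 22]{Kol} for its role in Bertini theorems. Conjugate factors are compared through their Newton polytopes in \cite{BCG}. Counting endpoints is standard in the theory of random arcs, which goes back to Stevens \cite{Ste}. None of these results is assumed below.

The theorems of \cite{FL13} cannot be proved word for word, because three of their details are false. The prefactor of the probability bound can be too small, the sign of a real object can vary from pixel to pixel when the uncertainty is large, and the tolerance in the non-degeneracy condition is too small by a factor of two. We give a counterexample to each and prove the corrected statements.

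Section \ref{sec:setup} fixes the model and Section \ref{sec:unique} states the theorems. Section \ref{sec:lemmas} states the three lemmas behind them, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:last} concludes. The theorems are proved in Appendices A and B, and the lemmas in Appendices C and D.

\section{Phasing with a random mask}\label{sec:setup}

Let $d\ge2$ and $\cN=\{\bn\in\ZZ^d:\mathbf 0\le\bn\le\bN\}$. An \emph{object} is a complex function on $\ZZ^d$ that vanishes outside $\cN$. The true object $f$ is deterministic. We write
\[
\Sigma=\{\bn: f(\bn)\ne0\},\qquad S=|\Sigma|,\qquad k=\lfloor S/2\rfloor,
\]
and say that $f$ has \emph{rank $\ge2$} if $\Sigma$ is not contained in a line.

The $\bz$-transform $G(\bz)=\sum_\bn g(\bn)\bz^{-\bn}$ of an object $g$ lies in $R=\CC[z_1^{\pm1},\dots,z_d^{\pm1}]$. This is a unique factorization domain whose units are the nonzero multiples of monomials. Irreducibility in $R$ is what \cite{FL13} calls irreducibility up to a power of $\bz$. The \emph{data} of $g$ are the values of $|G|^2$ on the grid
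\[
\cL=\{\bz: z_j^{2N_j+1}=1,\ j=1,\dots,d\}.
\]

A \emph{motion} is a map $\tau\bn=\mbm+\ep\bn$ with $\mbm\in\ZZ^d$. It is a \emph{shift} if $\ep=1$ and a \emph{reflection} if $\ep=-1$. Define $g^\tau$ by
\[
g^\tau(\tau\bn)=g(\bn)\quad\text{for a shift},\qquad
g^\tau(\tau\bn)=\overline{g(\bn)}\quad\text{for a reflection}.
\]
The arrays $e^{i\theta}g^\tau$ are the \emph{global ambiguities} of $g$.

Let $\cM$ be the set of motions $\tau\neq\mathrm{id}$ with $\tau\Sigma\subset\cN$, and let $M\le|\cN|$ be the number of translates of $\Sigma$ contained in $\cN$. Composition with $\bn\mapsto\bN-\bn$ matches shifts with reflections, so $|\cM|=2M-1$. A tight support, one that touches every side of $\cN$, has $M=1$.

The mask is $\mu=e^{i\phi}$, where the $\phi(\bn)$ are independent and uniform on $[-\gamma\pi,\gamma\pi)$ and $0<\gamma\le1$. The user knows the data of $\mu f$ and an estimate $\phi_0$ with
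\[
\phi(\bn)\in\lb\phi_0(\bn)\pm\delta\pi\rb\qquad(\bn\in\cN).
\]
Here $\delta>0$, and $\lb x\pm y\rb$ is the interval $[x-y,x+y]$, taken modulo $2\pi$ unless another period is named. A mask $\tilde\mu=e^{i\tilde\phi}$ is \emph{admissible} if $\tilde\phi$ obeys the same constraint.

Since $\phi_0$ stays close to $\phi$, it too is random. We take the pairs $(\phi(\bn),\phi_0(\bn))$ to be independent from pixel to pixel, with arbitrary dependence inside each pair. The proofs in \cite{FL13} use such independence tacitly, and the high resolution masks simulated there have it. Remark \ref{rmk:dep} covers arbitrary $\phi_0$.

\section{Uniqueness}\label{sec:unique}

For $0<p<1$ put
\[
K=\min\{K_1,K_2\},\qquad K_1=\frac{(2M-1)k}{p},\qquad
K_2=\max\Big\{\frac{|\cN|}{2},\ \frac{4S}{p^2(1-p)^2}\Big\}.
\]
In both theorems the exceptional event does not depend on the competing pair $(\tilde f,\tilde\mu)$.

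\begin{theorem}\label{thm:real}
Let $f$ be real and of rank $\ge2$. Consider all real objects $\tilde f$ and admissible masks $\tilde\mu$ such that $\tilde\mu\tilde f$ and $\mu f$ have the same data.
\begin{itemize}
\item[(a)] Let $p=2\delta/\gamma<1$. With probability at least $1-Kp^{\lfloor S/2\rfloor}$, every such pair satisfies $\tilde\mu\tilde f=e^{i\theta}\mu f$ for some constant $\theta$. In particular $\tilde f(\bn)=\pm f(\bn)$ for each $\bn$, and $\tilde\phi=\theta+\phi$ modulo $\pi$ on $\Sigma$.
\item[(b)] If moreover $\delta<1/4$, then on the same event $\tilde f=f$ or $\tilde f=-f$, and $\tilde\phi-\phi$ is constant modulo $2\pi$ on $\Sigma$. For $\delta\ge1/4$ this holds outside a further event of probability at most $Sp^S$, provided the errors $\phi(\bn)-\phi_0(\bn)$ are uniform on $[-\delta\pi,\delta\pi]$.
\item[(c)] Suppose that $f$ and $\tilde f$ are non-negative, and assume only $p=\delta/\gamma<1$. With probability at least $1-Kp^{\lfloor S/2\rfloor}$, every such pair has $\tilde f=f$, and $\tilde\phi-\phi$ is constant modulo $2\pi$ on $\Sigma$.
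\end{itemize}
\end{theorem}

For complex objects a second pattern is recorded with a fixed, exactly known phase mask $\mu^{(2)}$. Call $h=\mu^{(2)}f$ \emph{non-degenerate} if there are no reflection $\sigma$, real constant $\xi$ and real function $\eta$ with
\begin{equation}\label{eq:nd}
h^\sigma=e^{i\xi}e^{i\eta}h,\qquad |\eta(\bn)|\le2\delta\pi\quad\text{for all }\bn.
\end{equation}

\begin{theorem}\label{thm:complex}
Let $f$ be complex and of rank $\ge2$, and let $p=\delta/\gamma<1$. Assume that $\mu^{(2)}f$ is non-degenerate and has an irreducible $\bz$-transform. Then the following holds with probability at least $1-2Kp^{\lfloor S/2\rfloor}$. If $\tilde\mu$ is admissible, $\tilde\mu\tilde f$ has the data of $\mu f$, and $\mu^{(2)}\tilde f$ has the data of $\mu^{(2)}f$, then there are real constants $\alpha_1,\alpha_2$ with $\tilde f=e^{i\alpha_1}f$ everywhere and $\tilde\mu=e^{i\alpha_2}\mu$ on $\Sigma$.
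\end{theorem}

\begin{remark}
The values of $p$ and the exponent $\lfloor S/2\rfloor$ are those of \cite{FL13}, where the prefactor is printed as $|\cN|$. We recover that prefactor for sparse objects, since $2K\le|\cN|$ when $S\le p^2(1-p)^2|\cN|/8$. We also have $K\le|\cN|$ for tight supports when $p\ge1/2$. In every case
\[
K\le\frac{4}{p^2(1-p)^2}\,|\cN|,
\]
so the printed bound holds up to a factor depending only on $p$. Section \ref{sec:pre} shows that some such factor is necessary and that our bound can be an equality. We do not determine all the parameters for which the prefactor $|\cN|$ is valid.
\end{remark}

\begin{remark}
In \cite{FL13} the conclusion of Theorem \ref{thm:real}(b) is asserted with no condition on the errors, and \eqref{eq:nd} has $\delta\pi$ in place of $2\delta\pi$. Sections \ref{sec:sign} and \ref{sec:nd} refute those versions. Uniform errors are the model of the high resolution masks in \cite{FL13}. The non-degeneracy condition imposed there on shifts always holds, because a finite support is not invariant under a nonzero shift.
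\end{remark}

\section{Removal of the ambiguities}\label{sec:lemmas}

The first two lemmas leave only the global ambiguities. Their statements are known \cite{Hayes,F12}, and both are proved in Appendix C.

\begin{lemma}\label{lem:hayes}
If the objects $g$ and $\tilde g$ have the same data and $G$ is irreducible, then $\tilde g=e^{i\theta}g^\tau$ for some real $\theta$ and some motion $\tau$.
\end{lemma}

\begin{lemma}\label{lem:irr}
If $f$ has rank $\ge2$, then the $\bz$-transform of $\mu f$ is almost surely irreducible.
\end{lemma}

The third lemma says that a moved mask is unlikely to be admissible, whatever global phase is added to it.

\begin{lemma}\label{lem:arc}
Let $S\ge2$, $T\in\{\pi,2\pi\}$ and $p=2\pi\delta/(\gamma T)<1$. For each motion $\tau\bn=\mbm+\ep\bn$ in $\cM$, fix a deterministic function $a_\tau:\Sigma\to\RR$. Let $E_\tau$ be the event that some $\theta$ satisfies
\begin{equation}\label{eq:arc}
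\theta+\ep\phi(\bn)+a_\tau(\bn)\in\lb\phi_0(\tau\bn)\pm\delta\pi\rb\pmod T
\end{equation}
for all $\bn\in\Sigma$. Then $\PP\big(\bigcup_{\tau\in\cM}E_\tau\big)\le Kp^k$.
\end{lemma}

\begin{remark}\label{rmk:dep}
Suppose $\phi_0$ depends on the whole mask in an arbitrary way. Admissible phases still lie in $\lb\phi(\bn)\pm2\delta\pi\rb$, so Lemma \ref{lem:arc} can be used with $(\phi,2\delta)$ in place of $(\phi_0,\delta)$. Apart from the clause on uniform errors, both theorems then hold with $2p$ in place of $p$, provided $2p<1$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

This section explains the three corrections and is not used in the proofs. We take $\gamma=1$, $\Sigma=\cN$ and $\tau\bn=\bN-\bn$ throughout.

\subsection{The prefactor}\label{sec:pre}
The computation in \cite{FL13} treats the global phase $\theta$ as fixed, but a competing solution may choose $\theta$ according to the mask. Let $|\cN|=2k$, $\phi_0=\phi$ and $p=2\delta<1/2$. Let $f$ be positive on $\cN$ with $f^\tau\ne f$. The twin $e^{i\theta}(\mu f)^\tau$ is a real object $\tilde f$ times an admissible mask exactly when
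\[
\theta\in\lb\phi(\bn)+\phi(\tau\bn)\pm\delta\pi\rb\pmod\pi\qquad(\bn\in\cN).
\]
In that case $|\tilde f|=f^\tau\ne f$, so uniqueness fails.

These are $k$ independent, uniformly placed arcs, each covering a fraction $p$ of the circle. They have a common point exactly when one of them starts inside all the others. Since $p<1/2$, almost surely at most one does. Uniqueness therefore fails with probability $kp^{k-1}$. This equals $K_1p^k$ and exceeds the printed bound $|\cN|p^k=2kp^k$. For a $2\times2$ object with $\delta=0.05$, the two numbers are $0.2$ and $0.04$.

The same computation modulo $2\pi$, with $p=\delta$, applies to non-negative objects. It also applies to Theorem \ref{thm:complex}, with $\mu^{(2)}=1$ and generic positive $f$.

Uniform errors independent of $\phi$ do not rescue the printed bound. The arcs of $\bn$ and $\tau\bn$ then intersect in an arc of mean relative length $2p/3$. The failure probability becomes $k(2p/3)^{k-1}$, which still exceeds $2kp^k$ for small $p$.

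\subsection{The sign}\label{sec:sign}
Let $1/4\le\delta<1/2$ and let $s:\cN\to\{\pm1\}$ be non-constant. Put
\[
\phi_0=\phi+s\pi/4,\qquad\tilde\phi=\phi+s\pi/2,\qquad\tilde f=sf.
\]
Both masks are admissible and $\tilde\mu\tilde f=i\mu f$. Yet for every $\phi$, neither $\tilde f/f$ nor $\tilde\mu/\mu$ is constant.

\subsection{The non-degeneracy condition}\label{sec:nd}
Let $\cN=\{0,1\}^2$, $\mu^{(2)}=1$ and $\delta<1/4$. Let $f(1,1)=e^{4\pi i\delta}$, and $f=1$ at the other three pixels. The polynomial $(1+x)+y(1+e^{4\pi i\delta}x)$ is irreducible. The ratio $f^\tau/f$ takes the values $1$ and $e^{-4\pi i\delta}$, so $f$ is non-degenerate for the printed tolerance $\delta\pi$.

Now $\tilde f=e^{2\pi i\delta}f^\tau$ has the data of $f$, and $\tilde f=e^{i\eta}f$ where $\eta$ takes both values $\pm2\delta\pi$. With $\phi_0=\phi-\eta/2$ and $\tilde\phi=\phi-\eta$, both masks are admissible and $\tilde\mu\tilde f=\mu f$. Uniqueness fails for every $\phi$, although the printed failure bound is $4\delta^2<1$.

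\section{Conclusion}\label{sec:last}

Uniqueness with a phase-uncertain mask needs no theorem of Bertini type. The rank condition supplies a facet with at least two support points on it and one off it, and this alone forces irreducibility. The uncertainty constraint enters through the length of an arc. Allowing for the free global phase preserves the exponential rate found by Fannjiang and Liao and gives a bound that is attained.

\appendix

\section{Proof of Theorem \ref{thm:real}}
\begin{proof}
By Lemmas \ref{lem:hayes} and \ref{lem:irr}, almost surely every competing pair satisfies
\begin{equation}\label{eq:amb}
\tilde\mu\tilde f=e^{i\theta}(\mu f)^\tau\quad\text{for some $\theta$ and some }\tau\in\cM\cup\{\mathrm{id}\}.
\end{equation}
For $\bn\in\Sigma$, comparing phases at $\tau\bn$ gives $\tilde\phi(\tau\bn)=\theta+\ep\phi(\bn)$ modulo $T$. Here $T=\pi$ for real objects and $T=2\pi$ for non-negative ones. If $\tau\neq\mathrm{id}$, admissibility of $\tilde\mu$ thus implies $E_\tau$ with $a_\tau=0$. By Lemma \ref{lem:arc}, $\tau=\mathrm{id}$ outside an event of probability at most $Kp^k$. This proves (a) and (c).

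For (b), write $\tilde f=sf$ with $s(\bn)=\pm1$ on $\Sigma$, so that $\tilde\mu=se^{i\theta}\mu$ there. We must show that $s$ is constant. Let $\psi(\bn)\in[-\delta\pi,\delta\pi]$ represent $\phi(\bn)-\phi_0(\bn)$. Admissibility puts $\theta+\psi(\bn)$ in $\lb0\pm\delta\pi\rb$ when $s(\bn)=1$, and in $\lb\pi\pm\delta\pi\rb$ when $s(\bn)=-1$. These arcs are $(1-2\delta)\pi$ apart. So if $s$ is not constant, the $S$ numbers $\psi(\bn)$, arranged in increasing order, have a gap of length at least $(1-2\delta)\pi$.

This is impossible for $\delta<1/4$. For $\delta\ge1/4$ and uniform errors, each of the $S-1$ gaps is that long with probability
\[
\Big(1-\frac{1-2\delta}{2\delta}\Big)^S=\Big(2-\frac1{2\delta}\Big)^S\le(2\delta)^S\le p^S.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:complex}}
\begin{proof}
The first pattern almost surely gives \eqref{eq:amb}. By Lemma \ref{lem:hayes}, the second gives $\tilde f=e^{i\theta'}v_\sigma$ for some $\theta'$ and some motion $\sigma$, where $v_\sigma=h^\sigma/\mu^{(2)}$. Comparing supports and phases, we find $\sigma\Sigma=\tau\Sigma$ and
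\[
\tilde\phi(\tau\bn)=(\theta-\theta')+\ep\phi(\bn)+\big[\ep\arg f(\bn)-\arg v_\sigma(\tau\bn)\big]\pmod{2\pi}
\]
for $\bn\in\Sigma$. For given $\tau$ and $\sigma$ the bracket is deterministic. For given $\tau$, at most one shift and at most one reflection $\sigma$ satisfy $\sigma\Sigma=\tau\Sigma$. Apply Lemma \ref{lem:arc} once for each type of $\sigma$, with $T=2\pi$ and the bracket as $a_\tau$ (take $a_\tau=0$ if there is no such $\sigma$). Outside an event of probability at most $2Kp^k$ we get $\tau=\mathrm{id}$.

Then $h^\sigma=e^{i(\theta-\theta')}e^{i(\phi-\tilde\phi)}h$, and $\phi-\tilde\phi\in\lb0\pm2\delta\pi\rb$. By non-degeneracy $\sigma$ is a shift, and $\sigma\Sigma=\Sigma$ makes it the identity. Hence $\tilde f=e^{i\theta'}f$, and $\tilde\mu=e^{i(\theta-\theta')}\mu$ on $\Sigma$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:hayes} and \ref{lem:irr}}
\begin{proof}[Proof of Lemma \ref{lem:hayes}]
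Put $P^*(\bz)=\overline{P(1/\bar\bz)}$. This is a ring involution of $R$, and $PP^*=|P|^2$ on $\cL$. The exponents of $z_j$ in $GG^*-\tilde G\tilde G^*$ lie in $[-N_j,N_j]$, and $\cL$ is a product grid with $2N_j+1$ values of $z_j$. Hence $GG^*=\tilde G\tilde G^*$.

Since $G$ is prime, one of $\tilde G,\tilde G^*$ equals $UG$ with $U\in R$. Then $UU^*=1$, so $U$ is a monomial with a coefficient of modulus one. Thus $\tilde G$ is $e^{i\theta}\bz^{-\mbm}G$ or $e^{i\theta}\bz^{-\mbm}G^*$. These are the $\bz$-transforms of the arrays $e^{i\theta}g^\tau$.
\end{proof}

For a subfield $F\subset\CC$, let $R_F$ be the ring of Laurent polynomials over $F$. The group $\Aut(\CC/F)$ acts on $R$ through the coefficients. We use the textbook fact that its fixed field in $\CC$ is $F$ \cite[Chapter 9]{Mil}. In particular, a number with a finite orbit is algebraic over $F$.

\begin{proof}[Proof of Lemma \ref{lem:irr}]
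We start with an observation.
\begin{itemize}
\item[$(*)$] \emph{Let $P\in R$ have at least two terms. Suppose one coefficient $t$ is transcendental over a field $F$ that contains all the others. Then, up to a unit, $P=A_1\cdots A_r$, where the $A_j$ are pairwise non-associate irreducibles of $R$ forming one orbit of $\Aut(\CC/F(t))$.}
\end{itemize}
Indeed, $P$ is linear in $t$ with a unit as leading coefficient, so it is prime in $R_F[t]$. It stays prime in the localization $R_{F(t)}$, where it is not a unit. Take an irreducible factor of $P$ in $R$, normalized so that its lexicographically first term is $1$. Its distinct conjugates are normalized irreducible factors of $P$. So they are pairwise non-associate and finite in number, and their product $\Pi$ divides $P$. Both $\Pi$ and $P/\Pi$ are invariant, hence lie in $R_{F(t)}$. Therefore $P/\Pi$ is a unit, which proves $(*)$.

Now let $G=\sum_{\bn\in\Sigma}c_\bn\bz^{-\bn}$ with $c_\bn=\mu(\bn)f(\bn)$. The $c_\bn$ are independent and have no atoms. By Fubini's theorem, each of the countably many nonzero polynomials over $\QQ$ vanishes at them with probability zero. We may thus assume that they are algebraically independent over $\QQ$.

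Let $\Sigma^\circ$ be the part of $\Sigma$ on a facet of its convex hull, so that $\Sigma^\circ$ is the set where some linear functional $\ell$ is largest on $\Sigma$. Since the rank is at least two, $|\Sigma^\circ|\ge2$ and $\Sigma^\circ\ne\Sigma$. For nonzero $P\in R$, let $P^\circ$ be the sum of those terms $b_\bn\bz^{-\bn}$ of $P$ for which $\ell(\bn)$ is largest. Then $(PQ)^\circ=P^\circ Q^\circ$.

Apply $(*)$ to $G^\circ$. It yields an irreducible factor $B$ of $G^\circ$ with $B^2\nmid G^\circ$. The orbit of $B$ is finite, so its coefficients are algebraic over $\QQ(c_\bn:\bn\in\Sigma^\circ)$.

Next let $t$ be the coefficient of $G$ at a point of $\Sigma\setminus\Sigma^\circ$. It is transcendental over the field $F$ generated by the other $c_\bn$ and the coefficients of $B$. Apply $(*)$ to $G$ with this $F$. Up to units, $G=A_1\cdots A_r$ and $G^\circ=A_1^\circ\cdots A_r^\circ$. The prime $B$ divides some $A_j^\circ$. The group $\Aut(\CC/F(t))$ fixes $B$, commutes with $P\mapsto P^\circ$ and permutes the $A_j$ transitively, so $B$ divides every $A_j^\circ$. Hence $B^r\mid G^\circ$, and $r=1$.
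\end{proof}

\section{Proof of Lemma \ref{lem:arc}}
\begin{proof}
Fix $\tau\in\cM$. Condition \eqref{eq:arc} says that $\theta$ lies in the closed arc $I_\bn\subset\RR/T\ZZ$ of length $2\delta\pi<T$ starting at
\[
\theta_\bn=\phi_0(\tau\bn)-\ep\phi(\bn)-a_\tau(\bn)-\delta\pi.
\]
Modulo $T$, the density of $\phi(\bn)$ is at most $1/(\gamma T)$. So if $\tau\bn\ne\bn$, then $I_\bn$ contains a given point with probability at most $p$, even conditionally on $\phi_0(\tau\bn)$. If some of the arcs have a common point, move it backwards until it first meets one of their starting points. This shows that \emph{one of these arcs starts inside all the others}.

Call $J\subset\Sigma$ \emph{free} if $J\cap\tau J=\emptyset$. The pairs $\{\bn,\tau\bn\}$, $\bn\in J$, are then disjoint, so the arcs $I_\bn$, $\bn\in J$, are independent. For nonempty free $J$, conditioning on $\theta_\bj$ gives
\begin{equation}\label{eq:free}
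\PP(E_\tau)\le\sum_{\bj\in J}\PP\big(\theta_\bj\in I_\bn\text{ for all }\bn\in J\setminus\{\bj\}\big)\le|J|\,p^{|J|-1}.
\end{equation}

There is always a free set of size $k$. For a shift by $\mbm$ with $m_j\ne0$, split $\Sigma$ by the parity of $\lfloor n_j/m_j\rfloor$; both parts are free. A reflection has at most one fixed point, and we take one point of $\Sigma$ from each two-point orbit that meets $\Sigma$. Summing \eqref{eq:free} over $\cM$ gives the bound $(2M-1)kp^{k-1}=K_1p^k$.

\medskip
This already proves both theorems with the prefactor $K_1$. To obtain $K_2$, we use the fact that most motions impose more than $k$ conditions. We may assume $|\cN|p^k\le2$, since otherwise $K_2p^k>1$.

Let $\tau$ be a shift by $\mbm$ and let $\bj\in\Sigma$. Condition on the values of $(\phi,\phi_0)$ at $\bj$ and $\tau\bj$, which fixes $\theta_\bj$. Reveal the other pixels in order of decreasing $\bn\cdot\mbm$, so that $\tau\bn$ is known before $\bn$. For each $\bn\in\Sigma\setminus\{\bj,\tau\bj\}$, the event $\theta_\bj\in I_\bn$ is decided when $\bn$ is revealed and has conditional probability at most $p$. Summing over $\bj$ gives $\PP(E_\tau)\le Sp^{S-2}$. A reflection with $\Sigma\cap\tau\Sigma=\emptyset$ obeys the same bound, by \eqref{eq:free} with $J=\Sigma$. Together these motions contribute at most
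\[
2|\cN|Sp^{S-2}\le4Sp^{k-2}.
\]

Any other reflection preserves the nonempty set $W=\Sigma\cap\tau\Sigma$ and reverses the lexicographic order, so $\mbm=\min W+\max W$. It is therefore determined by the numbers $u$ and $v$ of points of $\Sigma$ before $\min W$ and after $\max W$. The set $\Sigma\setminus W$, together with one point from each two-point orbit in $W$, is free. Its size is
\[
\Big\lfloor\frac{S+|\Sigma\setminus W|}{2}\Big\rfloor\ge k+\lfloor u/2\rfloor+\lfloor v/2\rfloor.
\]
By \eqref{eq:free}, these reflections contribute at most
\[
Sp^{k-1}\sum_{u,v\ge0}p^{\lfloor u/2\rfloor+\lfloor v/2\rfloor}=\frac{4Sp^{k-1}}{(1-p)^2}.
\]
Since $(1-p)^2+p\le1$, the two contributions add up to at most $K_2p^k$.
\end{proof}

\end{document}
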